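# Hubs or Cliques: The Worst-Case Distortion of (k, ε)-Anonymity for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract** A rating table is (k, ε)-anonymous if every record has k−1 others within ε of it on every issue. Sun, Wang, Li and Pei, who proposed this model, enforce it by dividing the records into cliques. We ask how much distortion the model itself requires in the worst case, and which grouping attains it. We consider tables without missing ratings, with an integer scale of length R and an integer tolerance ε. The number of issues is unrestricted, the number of records tends to infinity, and records that are close before anonymization need not stay close.

We determine the worst-case distortion per rating exactly, for all R and ε, once k exceeds an absolute constant. For releases divided into cliques we determine it for every k. For large k there is a sharp transition at R/ε ≈ (2−√2)√(2πk). Above it, cliques of size k are optimal. Below it, provided R > 2ε, the optimum is attained by groups of about 8πε²k²/(R−2ε)² records that share k−1 hub records. On a fixed scale, every optimal release of our hardest tables loses all its close pairs when an O(1/k) fraction of the records is deleted.

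**Keywords** (k, ε)-anonymity · rating data · distortion · minimum degree · Lipschitz functions

## 1 Introduction

Removing names from a table of ratings does not hide the people who gave them. A few approximate ratings were enough to locate subscribers in the Netflix Prize data [12]. Classical k-anonymity prevents such linking by making records identical, but it destroys much of the information when there are many attributes [1].

Sun, Wang, Li and Pei [14] therefore proposed (k, ε)-anonymity, which replaces equality by closeness. They join two records by an edge if their ratings differ by at most ε on every non-sensitive issue. The table is anonymous when this graph has minimum degree at least k−1. Since changing one record can disturb many edges, their algorithm aims at a stronger property, *k-decomposability*: the records must split into cliques of size at least k.

### 1.1 Motivation

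Table 1 shows that the two properties differ. With ε = 1, its graph is a star centred at $t_1$. The table is (2,1)-anonymous as it stands, but it must be distorted to become 2-decomposable.

| | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ |
|---|---|---|---|---|---|
| issue 1 | 3 | 2 | 2 | 4 | 4 |
| issue 2 | 3 | 2 | 4 | 2 | 4 |

**Table 1** Four records protected by one hub.

Records around a hub may spread over a window of width 2ε, whereas a clique must fit in a window of width ε. Hubs must move further than other records, which favours large groups. Small groups, however, can better adapt their window to their own majority. Neighbourhoods may also overlap in patterns that form no groups at all. This raises the question:

*How much distortion does (k, ε)-anonymity require in the worst case, and which graph should the publisher aim for?*

### 1.2 Contributions

We work in the setting of the abstract, made precise in Section 3. Let $W$ be the worst-case distortion per rating, and let $W^{\rm dec}$ be its counterpart for k-decomposable releases. Let $M_s$ be the size of the minority among $s$ fair coin tosses.

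Firstly, we prove that for $R>2\epsilon$ and all $k$ above an absolute constant,
$$W=\min_{s\ge k}\ \frac1s\,\mathbb E\big[(R-2\epsilon)M_s+\epsilon\min(k-1,M_s)\big]$$
(Theorem 5). The upper bound comes from a simple randomized method and holds for every $k$. The main work is to show that no graph of minimum degree at least $k-1$ does better. If $R\le2\epsilon$, then $W=0$.

Secondly, $W^{\rm dec}=(R-\epsilon)\mathbb EM_k/k$ for every $k$ and $R\ge\epsilon$ (Theorem 2). On a fixed scale with $R>2\epsilon$, as $k\to\infty$, these formulas give
$$W=\frac{R-2\epsilon}2-(1+o(1))\frac{(R-2\epsilon)^2}{8\pi\epsilon k},\qquad W^{\rm dec}=\frac{R-\epsilon}2-(1+o(1))\frac{R-\epsilon}{\sqrt{2\pi k}}.$$
So decomposability costs an extra $\epsilon/2$ per rating in the limit. On long scales it costs nothing, and Corollary 1 locates the transition.

Finally, the saving on a fixed scale with $R>2\epsilon$ is fragile. On the hardest tables, any release with distortion at most $(R-2\epsilon)/2$ per rating has $O(n/k)$ of its $n$ records touching every edge (Theorem 4).

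Section 2 reviews earlier work and Section 3 defines the problem. Section 4 contains the method and the proofs. Section 5 gives numerical values, and Section 6 lists what remains open.

## 2 Related Work

The model, the distortion measure and k-decomposability come from [14], which also studies hardness and evaluates heuristics. Sun and Wang [13] give a greedy method. Aggarwal [1] shows that information loss under k-anonymity grows with the dimension, and Meyerson and Williams [11] approximate the optimum for a given table. We know of no earlier determination of the worst-case distortion of (k, ε)-anonymity, even to first order.

Other models also abandon the partition of k-anonymity to improve utility. They include non-homogeneous generalization [16], k-concealment [15] and b-matching anonymity [3]. Conversely, Infeld [7] shows that partitions are optimal when anonymity is measured by counting perfect matchings. In our setting, regular overlapping neighbourhoods gain nothing in the worst case. The whole gain comes from unequal degrees.

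The closest results in graph theory concern counting. Kahn [8] bounds the number of independent sets of a regular bipartite graph by comparing each neighbourhood with a complete bipartite graph, and Section 4.4 follows that idea of local comparison. Among graphs of minimum degree at least $d$ on $n\ge2d$ vertices, $K_{d,n-d}$ has the most independent sets [4]. Engbers [5] conjectured that unions of cliques or complete bipartite graphs maximize all homomorphism counts at given minimum degree, and Guggiari and Scott [6] disproved this. We prove a dichotomy of that kind for a different quantity, the Rademacher complexity of bounded Lipschitz functions.

Our tools include the classical duality between Lipschitz functions and flows; see [9] for its role in learning theory. Bounding an $\ell_1$ distance by a matching of violated pairs is standard in property testing [2].

## 3 Worst-case distortion

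A *table* has $n$ records and $m$ non-sensitive issues, with entries in $\{0,\dots,R\}$. This is the scale $\{1,\dots,r\}$ of [14], shifted so that $R=r-1$. No rating is missing, so we work inside one Hamming group in the sense of [14]. The tolerance $\epsilon$ is a positive integer, $k\ge2$, and $d=k-1$.

**Definition 1 (Anonymity [14])** The graph of a table joins two records if they differ by at most $\epsilon$ on every issue. The table is *(k, ε)-anonymous* if all degrees are at least $d$. It is *k-decomposable* if the records can be partitioned into cliques of size at least $k$.

**Definition 2 (Worst-case distortion)** A *release* of $T$ is a table $T'$ of the same size. Its *distortion per rating* is $\frac1{nm}\sum_{i,j}|T_{ij}-T'_{ij}|$. Let $W_n$ be the supremum, over all tables with $n$ records, of the least distortion per rating of a (k, ε)-anonymous release. Put $W=\limsup_n W_n$. Define $W^{\rm dec}$ likewise with k-decomposable releases.

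Problems 1 and 2 of [14] also ask that the original edges be kept. We discuss this extra constraint in Section 4.6.

If $R\le2\epsilon$, we can set all ratings of $d$ records to $\min(\epsilon,R)$. These records become adjacent to all others, so $W=0$. Similarly, $W^{\rm dec}=0$ if $R\le\epsilon$, since the graph is then complete.

Let $X_s\sim{\rm Bin}(s,\frac12)$, $M_s=\min(X_s,s-X_s)$ and $\mu_s=\mathbb EM_s$. The mean absolute value of a sum of $s$ random signs is $g(s)=s-2\mu_s$. We use the standard facts
$$\frac{g(s)}s=\binom{2j}{j}4^{-j}\quad(j=\lfloor s/2\rfloor),\qquad g(s)\le\sqrt s,\qquad g(s)=\sqrt{2s/\pi}+O(1).$$
In particular, $\mu_s/s$ is nondecreasing. For $R>2\epsilon$ put
$$\Phi(s)=(R-2\epsilon)\mu_s+\epsilon\,\mathbb E\min(d,M_s),\qquad F=\min_{s\ge k}\frac{\Phi(s)}s .$$
As $s\to\infty$, the ratio $\Phi(s)/s$ approaches $(R-2\epsilon)/2$ from below. Hence the minimum exists and $F<(R-2\epsilon)/2$.

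## 4 Optimal anonymization of rating data

### 4.1 Preliminaries

Let $H$ be a graph on a set $V$ of $n$ records, with degrees $d_v$ and neighbourhoods $N(v)$. For a column $x\in\{0,R\}^V$, define
$$c_H(x)=\min\big\{\|x-y\|_1:\ y\in[0,R]^V,\ |y_u-y_v|\le\epsilon\text{ for all }uv\in E(H)\big\}.$$
Let $C(H)$ be the mean of $c_H(x)$ for uniformly random $x$. These definitions, like those of $\Phi$ and $F$, also make sense for real $R$. Call $u$ and $v$ *opposite* if $x_u\ne x_v$, and write $M$ for the size of the minority in $x$.

Our hard table $T_n$ has all $2^n$ vectors of $\{0,R\}^n$ as its columns. A release of $T_n$ whose graph contains $H$ has distortion per rating at least $C(H)/n$. So lower bounds on $C(H)$ give lower bounds on distortion.

**Lemma 1** *The value $c_H(x)$ is the minimum of $\sum_v a_v$ over all $a\ge0$ such that $a_u+a_v\ge R-\epsilon\,{\rm dist}(u,v)$ for all opposite $u,v$. Consequently:*

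1. *$c_H(x)\ge\sum(R-\epsilon\,{\rm dist}(u,v))$, summed over any family of disjoint opposite pairs.*
2. *$C(H)/(R-\epsilon)$ is nondecreasing in $R>\epsilon$.*
3. *$C(K_{d,n-d})\ge\Phi(n)$ if $n\ge2d$ and $R>2\epsilon$.*

*Proof* If $y$ is feasible, so is $a_v=|x_v-y_v|$. Conversely, given $a$, let $y_v$ be the maximum of $0$ and the numbers $R-a_u-\epsilon\,{\rm dist}(u,v)$ with $x_u=R$. Then $y$ is feasible and $|x_v-y_v|\le a_v$.

Part 1 follows at once. Part 2 holds because $(R-\epsilon t)/(R-\epsilon)$ is nondecreasing in $R$ for $t\ge1$.

For part 3, suppose the value $R$ occurs $i$ times on the side of size $d$ and $j$ times on the other side. The edges with opposite ends contain a matching of size
$$\min(i,n-d-j)+\min(d-i,j)=\min(d,M).$$
Extend it to $M$ disjoint opposite pairs. All distances are at most 2, so part 1 gives the claim. ∎

**Lemma 2** *Let $\sigma_v$ be independent random signs and $a_v\in[0,2]$. There is a random integer $I\ge|\{v:a_v\ge1\}|$ with*
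$$\mathbb E\Big|\sum a_v\sigma_v\Big|\le\mathbb Eg(I),\qquad \mathbb EI=\sum a_v+5\sum(a_v-1)_+ .$$

*Proof* Round each $a_v$ independently to a neighbouring integer, preserving its mean. By Jensen's inequality, the mean absolute value does not decrease. Next replace each term $2\sigma_v$ by a sum of seven new signs. Given that this sum has sign $\sigma$, its mean is $g(7)\sigma=\frac{35}{16}\sigma$. The function $t\mapsto\mathbb E|Y+t\sigma|$ is even and convex for $Y$ independent of $\sigma$, so this step does not decrease the mean absolute value either. Let $I$ be the final number of signs. ∎

### 4.2 Data modification

Fix $s\ge k$. Split the records at random into groups of size $s$, with the last group absorbing the remainder. In each group, name $d$ records as *hubs*. We make each hub adjacent to the rest of its group, which ensures (k, ε)-anonymity.

First take a column with values in $\{0,R\}$ and a group in which the minority has size $M$. We use the cheaper of two strategies.

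- **Clique strategy.** Move the minority to distance $\epsilon$ from the majority value. The cost is $(R-\epsilon)M$.
- **Hub strategy** (for $R>2\epsilon$). Move the hubs to distance $\epsilon$ from the majority value, and the other minority records to distance $2\epsilon$. The cost is $(R-2\epsilon)M+\epsilon d$.

A general column $x$ is the average of the $R$ two-valued columns $R\cdot\mathbf 1[x\ge j]$, $1\le j\le R$. Modify each of these, and let $y$ be the average of the results. Publish $\lfloor y_v+U\rfloor$, where $U$ is uniform on $[0,1)$ and common to all records.

**Theorem 1** *If $R>2\epsilon$, the method gives a (k, ε)-anonymous release with expected distortion per rating at most $\Phi(s)/s+O(Rs^2/n)$. Hence $W\le F$ for every $k$.*

*Proof* Averaging preserves each constraint $|y_u-y_v|\le\epsilon$, and so does rounding, because $\epsilon$ is an integer. The cost of the average is at most the average cost. Rounding leaves the expected cost unchanged, because $x_v$ is an integer. So it suffices to consider a two-valued column.

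A group of size $s$ with $t$ entries equal to $R$ costs
$$\varphi(t)=(R-2\epsilon)\min(t,s-t)+\epsilon\min(d,t,s-t).$$
If a fraction $p$ of the column equals $R$, the law of $t$ is within total variation distance $s^2/n$ of ${\rm Bin}(s,p)$. Since $\varphi$ is concave and symmetric, so is its Bernstein polynomial $p\mapsto\mathbb E\varphi({\rm Bin}(s,p))$. Its maximum is therefore $\Phi(s)$, at $p=\frac12$. The last group costs at most $2sR$. ∎

**Theorem 2** *For every $k\ge2$ and $R\ge\epsilon$, we have $W^{\rm dec}=(R-\epsilon)\mu_k/k$. The value is unchanged if arbitrary regular graphs of degree at least $k-1$ are allowed in place of cliques.*

*Proof* For the upper bound, repeat the previous proof with $s=k$ and the clique strategy alone.

For the lower bound, let $H$ be regular of degree $q-1\ge d$, and let $\nu_v$ count the neighbours opposite to $v$. Give each edge $uv$ with opposite ends the weight $1/\max(\nu_u,\nu_v)$. The weights at any vertex sum to at most 1. By Lemma 1, $c_H(x)$ is at least $R-\epsilon$ times the total weight.

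Put $\psi(t)=\min(1/q,\,1/t-1/q)$. Then $\psi(a)+\psi(b)\le1/\max(a,b)$. So the total weight is at least
$$\sum_{v:\,\nu_v>0}\nu_v\psi(\nu_v)=\frac1q\sum_v\min(\nu_v,q-\nu_v).$$
Each term of the last sum is the size of the minority in a closed neighbourhood, and has mean $\mu_q$. Thus $C(H)/n\ge(R-\epsilon)\mu_q/q\ge(R-\epsilon)\mu_k/k$. Apply this to every part of the partition. ∎

### 4.3 Flows on the graph

In the remaining proofs we measure ratings in units of $\epsilon$. Thus $\epsilon=1$, and $R>2$ is real. Put $\Lambda=R/2-1$. Let $\sigma_v=1$ if $x_v=R$ and $\sigma_v=-1$ otherwise. Substituting $f=y-R/2$ gives
$$C(H)=\Lambda n-S(H),\qquad S(H)=\mathbb E\max_f\sum_v(\sigma_vf_v-1),$$
where $|f_v|\le\Lambda+1$ for all $v$ and $|f_u-f_v|\le1$ on edges. Also put
$$\gamma=\Lambda-F=\max_{s\ge k}\frac{\Lambda g(s)-\mathbb E\min(d,M_s)}{s}>0.\tag{1}$$
Our goal is to prove $S(H)\le\gamma n$ whenever $H$ has minimum degree at least $d$.

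Deleting edges cannot decrease $S$, and $S$ is additive over components. So we may assume that $H$ is *minimal*: it is connected, has minimum degree at least $d$, and every edge has an end of degree exactly $d$. Let $L$ be the set of vertices of degree $d$. Then $B=V\setminus L$ is independent.

A *flow* assigns numbers $\theta_{uv}=-\theta_{vu}$ to the edges. Its *residual* is $\rho_v=\sigma_v-\sum_{u\in N(v)}\theta_{vu}$. For every $f$,
$$\sum_v\sigma_vf_v=\sum_v\rho_vf_v+\sum_{uv\in E(H)}\theta_{uv}(f_u-f_v).\tag{2}$$

In the *basic flow*, each vertex divides its sign equally among its neighbours. That is, $\theta_{uv}=\sigma_u/d_u-\sigma_v/d_v$, and the residual is
$$\beta_v=\sum_{u\in N(v)}\sigma_u/d_u .$$
We have $\mathbb E|\theta_{uv}|=\max(1/d_u,1/d_v)$. Therefore $\sum\mathbb E|\theta_{uv}|=n-w$, where
$$w=\sum_{uv\in E(H)}\min(1/d_u,1/d_v)=|B|+e(L)/d$$
and $e(L)$ counts the edges inside $L$. Moreover,
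$$\sum_{v\in B}\mathbb E\beta_v^2\le\frac nd,\qquad\sum_{v\in L}\mathbb E\beta_v^2\le\frac{2w-|B|}d .$$
By Cauchy–Schwarz,
$$\mathbb E\|\beta\|_1\le\sqrt{n/d}\,\Big(\sqrt{|B|}+\sqrt{2w-|B|}\Big)\le2\sqrt{wn/d}.\tag{3}$$

**Theorem 3** *For every $k\ge2$ and $R>2\epsilon$,*
$$W\ge\frac{R-2\epsilon}2-\frac{R^2}{4\epsilon(k-1)}.$$

*Proof* By (2) and (3), $S(H)\le-w+R\sqrt{wn/d}\le R^2n/(4d)$. ∎

**Theorem 4** *Let $k\ge3$ and $R>2\epsilon$. Consider a (k, ε)-anonymous release of $T_n$ with distortion per rating at most $(R-2\epsilon)/2$. One can delete at most $32R^2n/(\epsilon^2(k-1))$ of its records so that no edge remains.*

*Proof* The graph $G$ of the release has $S(G)\ge0$. Take a maximal matching of $G$, with $p$ edges and vertex set $Z$. Every edge meets $Z$. Let each vertex select $d$ neighbours and start with charge $\sigma_v$. We move the charges in three rounds.

1. Each matched pair equalizes its two charges. The expected flow is $p/2$ in total.
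2. Each vertex of $Z$ divides its charge equally among its selected neighbours. The expected flow is $p$ in total.
3. Each $u\notin Z$ now holds $\sigma_u+Y_u$, with $Y_u$ independent of $\sigma_u$. It divides this equally among its selected neighbours. Its expected flow is $\mathbb E\max(1,|Y_u|)\le1+\mathbb EY_u^2/4$.

After round 2, no vertex holds more than a $1/d$ share of any sign from $Z$. Hence $\sum\mathbb EY_u^2\le2p/d$, and the total expected flow is at most $n-p/2+p/(2d)\le n-p/4$.

After round 3, all charge lies in $Z$, and no vertex holds more than a $2/d$ share of any sign. Hence $\sum\mathbb E\rho_v^2\le2n/d$ and $\mathbb E\|\rho\|_1\le2\sqrt{pn/d}$. Now (2) gives $0\le-p/4+R\sqrt{pn/d}$, so $|Z|=2p\le32R^2n/d$. ∎

By Theorem 1, this applies to every optimal release of $T_n$ when $n$ is large.

### 4.4 Short scales

For the exact value we need a flow argument that loses nothing on large complete bipartite graphs.

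**Proposition 1** *There is an absolute constant $\delta_0\in(0,1)$ such that $S(H)\le\gamma n$ for every minimal $H$ whenever $2<R\le\delta_0\sqrt d$.*

*Proof* Put $\delta=R/\sqrt d$. In this proof, $o(1)$ tends to zero with $\delta$, uniformly in everything else. Note that $d^{-1/2}\le\delta$, and that $\gamma\le\Lambda/\sqrt k\le\delta$.

Call a vertex *heavy* if its degree is at least $8d$, and *light* otherwise. Let $\Gamma$ be the set of heavy vertices. All their neighbours have degree $d$. For a light vertex $u$, let $\Gamma_u$ be its set of heavy neighbours and $\ell_u$ its number of light neighbours. Let $\Delta$ be the number of edges with two light ends, divided by $d$. Then
$$\sum_{u\notin\Gamma}\ell_u=2d\Delta,\qquad w\ge|\Gamma|+\Delta/8 .$$
Every error term below will be $o(1)\Delta$, which we write as $o(\Delta)$.

We keep the basic flow between light vertices. For $c\in\Gamma_u$ we set
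$$\theta_{uc}=\frac{\sigma_u+\beta_u}d-\frac{\sigma_c}{d_c}.$$
The residuals at light $u$ and heavy $c$ are
$$\rho_u=\frac{\ell_u}{d_u}\beta_u,\qquad\rho_c=\frac1d\sum_{u\in N(c)}(\sigma_u+\beta_u).$$

**Step 1 (Clipping).** Given a feasible $f$, obtain $f'$ by clipping the values at heavy vertices to $[-\Lambda,\Lambda]$. Since $|f|\le\Lambda+1$, the function $f'$ is still feasible. Put $r_c=(\sigma_cf_c-\Lambda)_+\in[0,1]$, so that $\sigma_cf_c\le\sigma_cf'_c+r_c$.

For light $u$, let $\nu_u$ count the heavy neighbours opposite to $u$. Let $r^*_u$ be the largest $r_c$ among them, or 0 if there are none. If $r^*_u>0$, then $\sigma_uf_u\le1-\Lambda-r^*_u$. In all cases, then, $\sigma_u(f'_u-f'_c)\le1-r^*_u$ for every $c\in\Gamma_u$. It follows that
$$\theta_{uc}(f'_u-f'_c)\le|\theta_{uc}|-(\sigma_u\theta_{uc})_+\,r_u^* .$$
Let $O_c$ be the set of neighbours opposite to $c$, and put
$$q_u=\sum_{c\in\Gamma_u}(\sigma_u\theta_{uc})_+,\qquad A_c=\sum_{u\in O_c}\frac{q_u}{\nu_u}.$$
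A maximum is at least an average, so
$$\sum_c r_c-\sum_uq_ur^*_u\le\sum_cr_c(1-A_c)\le\sum_c(1-A_c)_+ .$$
Applying (2) to $f'$ now gives
$$S(H)\le\sum_{uv}\mathbb E|\theta_{uv}|-n+\frac R2\sum_{u\notin\Gamma}\mathbb E|\rho_u|+\Lambda\sum_{c\in\Gamma}\mathbb E|\rho_c|+\sum_{c\in\Gamma}\mathbb E(1-A_c)_+ .\tag{4}$$

**Step 2 (Flow and light residuals).** For $c\in\Gamma_u$, the variable $Y=\beta_u-d\sigma_c/d_c$ is independent of $\sigma_u$. So $d\,\mathbb E|\theta_{uc}|=\mathbb E\max(1,|Y|)$. Since $|Y|\le\ell_u/d+1/4$, this equals 1 when $\ell_u\le d/2$. Otherwise it is at most
$$1+\mathbb E|\beta_u|\le1+d^{-1/2}\le1+2\ell_ud^{-3/2}.$$
Thus the expected total flow exceeds that of the basic flow by $o(\Delta)$ at most.

For every light $u$ we have $\mathbb E|\beta_u|\le\sqrt{d_u}/d$, and hence $\mathbb E|\rho_u|\le\ell_ud^{-3/2}$. Together,
$$\sum_{uv}\mathbb E|\theta_{uv}|-n+\frac R2\sum_{u\notin\Gamma}\mathbb E|\rho_u|\le-|\Gamma|-\frac\Delta8+o(\Delta).\tag{5}$$

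**Step 3 (Heavy residuals).** Put $\tau(s)=2\mathbb E(d-X_s)_+$. For $s\ge2d$ we have $\mathbb E\min(d,M_s)=d-\tau(s)$, so (1) gives
$$\Lambda g(s)\le\gamma s+d-\tau(s).\tag{6}$$
The difference $\tau(s)-\tau(s+1)=\Pr(X_s<d)$ is nonincreasing, so $\tau$ is convex.

Fix $c\in\Gamma$. The coefficient of $\sigma_v$ in $d\rho_c$ is $\mathbf 1[v\in N(c)]+|N(v)\cap N(c)|/d_v$. It lies in $[0,2]$ and can exceed 1 only for light $v$. Let $b_c$ and $b'_c$ be the sums of the second term over heavy and light $v$, respectively. Lemma 2 gives a random integer $I_c\ge d_c$ with
$$d\,\mathbb E|\rho_c|\le\mathbb Eg(I_c),\qquad\mathbb EI_c\le d_c+b_c+6b'_c .$$
Put $p_c=\Pr(X_{d_c+d}<d)$, which is $o(1)$. By (6) and the supporting line of $\tau$ at $d_c+d$,
$$d\Lambda\,\mathbb E|\rho_c|\le\gamma(d_c+b_c)+d-\tau(d_c+d)+p_c(b_c-d)+6(\gamma+p_c)b'_c .$$

We sum this over $c$. Counting through the neighbours of $\Gamma$, which have degree $d$, gives
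$$\sum_cd_c\le d(n-|\Gamma|),\qquad\sum_cb_c\le d|\Gamma|,\qquad\sum_cb'_c\le2d\Delta .$$
Next, $b_c=\sum_{u\in N(c)}\sum_{c'\in\Gamma_u}1/d_{c'}$ and $d\ge\sum_{u\in N(c)}\sum_{c'\in\Gamma_u}1/d_c$. Therefore
$$\sum_cp_c(b_c-d)\le\frac12\sum_{u\notin\Gamma}\ \sum_{c,c'\in\Gamma_u}(p_c-p_{c'})\Big(\frac1{d_{c'}}-\frac1{d_c}\Big)\le0,$$
because $p_c$ and $1/d_c$ both decrease with $d_c$. We conclude that
$$\Lambda\sum_c\mathbb E|\rho_c|\le\gamma n+|\Gamma|-\frac1d\sum_c\tau(d_c+d)+o(\Delta).\tag{7}$$

**Step 4 (The clipping term).** Let $\tilde\nu_u$ be $\nu_u$ plus an independent ${\rm Bin}(\ell_u,\frac12)$ variable. Put $A'_c=\sum_{u\in O_c}1/\tilde\nu_u$.

Condition on the signs of $c$ and its neighbours. No other heavy sign is revealed, so each $\tilde\nu_u$ with $u\in O_c$ is distributed as $1+{\rm Bin}(d-1,\frac12)$. If $O_c\neq\emptyset$, convexity bounds $(1-A'_c)_+$ by the average of $(1-|O_c|/\tilde\nu_u)_+$ over $u\in O_c$. Writing $X'$ for a binomial variable independent of $X$, we get
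$$\mathbb E(1-A'_c)_+\le\mathbb E\Big(1-\frac{X_{d_c}}{1+X'_{d-1}}\Big)_+=\frac2d\,\mathbb E(X'_d-X_{d_c})_+=\frac{\tau(d_c+d)}d .$$
The first equality uses $\Pr(1+X'_{d-1}=j)=\frac{2j}d\Pr(X'_d=j)$. The second uses $d-X'_d\sim{\rm Bin}(d,\frac12)$.

It remains to compare $A_c$ with $A'_c$. For $u\in O_c$,
$$\frac{q_u}{\nu_u}\ge\frac{q_u}{|\Gamma_u|}\ge\frac{7/8-|\beta_u|}d .$$
So $A_c\ge1$ whenever $|O_c|\ge3d_c/7$ and $\sum_{u\in N(c)}|\beta_u|\le d_c/4$. The inequalities of Chebyshev and Markov give $\Pr(A_c<1)=o(1)$. Also, since $|\beta_u|\le1$,
$$q_u\ge\sigma_u\sum_{c'\in\Gamma_u}\theta_{uc'}=1-\frac{\ell_u}d+\sigma_u\Big(\sum_{v\in N(u)\setminus\Gamma}\frac{\sigma_v}{d_v}-\frac{\ell_u}d\beta_u\Big)\ge1-\frac{3\ell_u}d .$$
As $q_u\ge0$ and $\nu_u\le\tilde\nu_u$, this implies
$$(1-A_c)_+\le(1-A'_c)_++\mathbf 1[A_c<1]\sum_{u\in O_c}\frac{3\ell_u}{d\,\tilde\nu_u}.$$
We have $\mathbb E(1+X_{d-1})^{-2}=O(d^{-2})$. By Cauchy–Schwarz, the last term has mean $o(1)\sum_{u\in N(c)}\ell_u/d^2$. Each $u$ occurs for at most $d$ vertices $c$, so
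$$\sum_c\mathbb E(1-A_c)_+\le\frac1d\sum_c\tau(d_c+d)+o(\Delta).\tag{8}$$

Substituting (5), (7) and (8) into (4) gives $S(H)\le\gamma n-(1/8-o(1))\Delta$. This is at most $\gamma n$ when $\delta$ is small. ∎

### 4.5 Long scales

Put $z=\Lambda\sqrt{2/(\pi d)}$. As $d\to\infty$, uniformly in $s=\xi d\ge k$, the quantity maximized in (1) equals
$$(1+o(1))\frac z{\sqrt\xi}-(1+o(1))\min\Big(\frac12,\frac1\xi\Big).\tag{9}$$

**Proposition 2** *If $d$ exceeds an absolute constant and $R\ge\delta_0\sqrt d$, then $S(H)\le\gamma n$ for every minimal $H$. If also $z\ge1$, then $F=(R-1)\mu_k/k$.*

*Proof* Here $o(1)$ refers to $d\to\infty$. We have $z\ge z_0:=\delta_0/3$. Assume first that $z\le1$. Taking $\xi\approx4/z^2$ and $s=k$ in (9) gives
$$\gamma\ge\max(z^2/4,\ z-1/2)-o(1).\tag{10}$$

Suppose $V$ is partitioned into sets $Q_i$, each lying within distance 24 of some centre. On $Q_i$, a feasible $f$ differs by at most 24 from its value at the centre. With $\beta(Q)=\sum_{v\in Q}\beta_v$, we get
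$$\sum_v\beta_vf_v\le25\|\beta\|_1+\Lambda\sum_i|\beta(Q_i)| .$$
By (2), (3) and $w\le n$,
$$S(H)\le-w+\Lambda\sum_i\mathbb E|\beta(Q_i)|+o(n).\tag{11}$$

Distribute $w$ over the vertices. A vertex of $B$ has weight 1, and a vertex of $L$ has weight $1/(2d)$ for each of its neighbours in $L$. Every ball of radius 2 has weight at least $d/2$. To see this, suppose it contains $b<d$ vertices of $B$. Its centre then has at least $d-b$ neighbours in $L$, each with at least $d-b$ neighbours in $L$. The weight is at least $b+(d-b)^2/(2d)\ge d/2$.

Fix a sufficiently small absolute constant $\eta>0$.

**Case 1 (Large weight):** $w\ge(1+\eta)d$. A ball of radius 12 either is all of $V$ or contains three disjoint balls of radius 2. In both cases its weight is at least $(1+\eta)d$. Choose a maximal set of centres at mutual distance at least 25. There are at most $w/((1+\eta)d)$ of them. Assign each vertex to a nearest centre to form the sets $Q_i$.

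The coefficients of $\sigma_v$ in the sums $\beta(Q_i)$ are nonnegative and add up to 1. Lemma 2 gives $\mathbb E|\beta(Q_i)|\le\mathbb Eg(I_i)$ with $\sum_i\mathbb EI_i=n$. For large $d$ and all $s\ge0$,
$$\Lambda g(s)\le z\sqrt{sd}+O(\sqrt d)\le(1+\eta)d+\frac{z^2s}{4+2\eta}.$$
So (11) and (10) give $S(H)/n\le z^2/(4+2\eta)+o(1)<\gamma$.

In the remaining cases $w<(1+\eta)d$. There are then no three disjoint balls of radius 2, so $H$ has diameter at most 9. Write $n=\xi d$. With a single part, (11) becomes
$$S(H)/n\le z/\sqrt\xi-w/n+o(1).\tag{12}$$
This is less than $\gamma$ if $\xi\ge64/z_0^2$. So we may assume $n=O(d)$.

**Case 2 (Near a clique):** $\xi\le4/3$. We claim that the minority can be matched into the majority along edges. Otherwise, Hall's theorem gives nonempty sets $P$ in the minority and $P'$ in the majority, with no edge between them and $|P|+|P'|>n/2$. The minimum degree forces $|P|,|P'|<n-d$. Hence $n>4d/3$, a contradiction. Lemma 1 now gives $C(H)\ge(R-1)\mu_n\ge\Phi(n)\ge Fn$, which is equivalent to $S(H)\le\gamma n$.

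**Case 3 (Intermediate size):** $4/3<\xi\le4$. We claim that $w\ge d\sqrt\xi/2$. This is clear if $w\ge d$. Otherwise write $|B|=bd$ and $|L|=td$. Then $b<1$. Also $t>1$, since either $L=V$ or $L$ contains the neighbourhood of a vertex of $B$. Each vertex of $L$ has at least $(1-b)d$ neighbours in $L$, so
$$2>2w/d\ge2b+t(1-b)=t+b(2-t).$$
This forces $t<2$. The claim follows from
$$(t+b(2-t))^2-(t+b)\ge t(t-1)+b(2t(2-t)-1)\ge b(3t-t^2-1)\ge0 .$$
By (12) and (10),
$$S(H)/n\le(z-\tfrac12)/\sqrt\xi+o(1)\le\tfrac{\sqrt3}2\gamma+o(1)<\gamma .$$

**Case 4 (Near a complete bipartite graph):** $\xi>4$. Now $|L|\ge2.9d$. If $|B|<d$, then
$$w\ge|B|+|L|(d-|B|)/(2d)\ge d+0.4(d-|B|).$$
It follows that $|B|=(1+O(\eta))d$ and $e(L)=d(w-|B|)=O(\eta d^2)$. The constants in these bounds, and in those below, do not depend on $\eta$.

Let $P$ be the set of vertices of $L$ with at most $d/10$ neighbours in $L$, and let $A=V\setminus P$. Then $|L\setminus P|=O(\eta d)$ and $|A|=(1+O(\eta))d$. We need three facts.

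- Any two vertices of $P$ have a common neighbour, since each has at least $0.9d$ neighbours in $B$.
- Every vertex of $A$ has more than $d/10$ neighbours in $L$, hence at least $d/20$ in $P$.
- All but $O(\eta d)$ vertices of $A$ have at least $2.5d$ neighbours in $P$. Indeed, only $(|B|-d)|L|+2e(L)=O(\eta d|L|)$ pairs between $B$ and $L$ are non-edges. So all but $O(\eta d)$ vertices of $B$ have at least $0.9|L|$ neighbours.

By Lemma 1(3), we may assume $H\ne K_{d,n-d}$. We find a matching $J$ inside $P$ with $O(\eta d)$ edges and
$$|A|+|J|/2\ge d+1/2 .$$
If $|A|>d$, take $J=\emptyset$. If $|A|=d$, then $P$ spans an edge, since otherwise minimality gives $H=K_{d,n-d}$. Take that edge. If $|A|=d-j$ with $j\ge1$, the degrees inside $P$ lie between $j$ and $d/10$. Then $P$ spans at least $jd$ edges, so it contains a matching of size at least $5j$. Take $2j+1$ of its edges.

By Chernoff's bound, with probability $1-e^{-\Omega(d)}$, every vertex of $A$ has at least $d/50$ opposite neighbours in $P$, and all but the $O(\eta d)$ exceptions have at least $1.2d$. On this event, match all of $A$ greedily to opposite neighbours in $P\setminus V(J)$, starting with the exceptions. Add the edges of $J$ whose ends are opposite. All unmatched vertices lie in $P$, so we can extend this family to $M$ opposite pairs at distance at most 2.

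The resulting bound from Lemma 1(1) is polynomial in $d$, so the failure event changes its mean by $o(1)$. Hence
$$C(H)\ge(R-2)\mu_n+|A|+|J|/2-o(1)>(R-2)\mu_n+d\ge\Phi(n)\ge Fn .$$
This completes the proof for $z\le1$.

Finally, let $R_1$ be the value of $R$ at which $z=1$. There, (9) is at most $1/4+o(1)$ for $\xi\ge2$, and is $1/2+o(1)$ for $s=k$. So the optimal $s$ is at most $2d$. In that range $\Phi(s)=(R_1-1)\mu_s$, and therefore $F=(R_1-1)\mu_k/k$. For $R\ge R_1$, Lemma 1(2) gives
$$C(H)/n\ge(R-1)\mu_k/k=\Phi(k)/k\ge F .$$
The ratio $\Phi(s)/(R-1)$ is nondecreasing in $R$ and is constant for $s=k$. So $s=k$ remains optimal. ∎

### 4.6 The exact value

We return to the original units.

**Theorem 5 (Exact worst-case distortion)** *There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and all positive integers $R,\epsilon$ with $R>2\epsilon$,*
$$W=\min_{s\ge k}\frac1s\,\mathbb E\big[(R-2\epsilon)M_s+\epsilon\min(k-1,M_s)\big].$$
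*The same formula holds for $k=2$.*

*Proof* Theorem 1 gives $W\le F$. For large $k$, Propositions 1 and 2 give $C(H)\ge Fn$ for every graph of minimum degree at least $d$. The table $T_n$ then shows that $W_n\ge F$ for every $n\ge k$. For $k=2$ the minimal graphs are stars, and Lemma 1(3) applies. ∎

**Corollary 1 (Transition)** *Fix $\alpha>0$ and let $k\to\infty$, with $R>2\epsilon$ allowed to depend on $k$.*

1. *If $R/\epsilon\le(2-\sqrt2-\alpha)\sqrt{2\pi k}$, then the distortion and every minimizing group size satisfy*
$$W=\frac{R-2\epsilon}2-(1+o(1))\frac{(R-2\epsilon)^2}{8\pi\epsilon k},\qquad s=(8\pi+o(1))\frac{\epsilon^2k^2}{(R-2\epsilon)^2}.$$
2. *If $R/\epsilon\ge(2-\sqrt2+\alpha)\sqrt{2\pi k}$, then $s=k$ is optimal and $W=W^{\rm dec}$ for large $k$.*

*Proof* Here $z=(R-2\epsilon)/(\epsilon\sqrt{2\pi d})$. Proposition 2 covers $z\ge1$, so let $z<1$. Among $s\le2d$ the best choice is $s=k$, where (9) equals $z-\frac12+o(1)$. Among $s\ge2d$ the maximum of (9) is $(1+o(1))z^2/4$, attained only when $\xi=(4+o(1))/z^2$. On $(0,1)$, the curves $z-\frac12$ and $z^2/4$ cross only at $z=2-\sqrt2$. ∎

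At the transition, the optimal group size jumps from about $(6+4\sqrt2)k$ to $k$.

*Few issues suffice.* The hard tables need not have $2^n$ columns. Draw the entries independently and uniformly from $\{0,R\}$, with $m\ge R^2d\ln n/\alpha^2$ issues. Changing one entry changes the sum of $c_H$ over the columns by at most $R$. By McDiarmid's inequality [10], that sum falls below $mC(H)-\alpha nm$ with probability at most $e^{-2\alpha^2nm/R^2}$. It suffices to consider the at most $n^{dn}$ graphs obtained by letting each vertex select $d$ neighbours. So with probability at least $1-n^{-dn}$, the lower bounds of Theorems 3 and 5 hold for this table up to an additive $\alpha$.

*Keeping the original edges.* Our lower bounds remain valid if the release must keep all edges of the original graph. The upper bounds remain valid for tables with no edges, such as $T_n$. For other tables, clip all ratings to the central window of width $2\epsilon$, move $d$ records to its centre, and round as in Section 4.2. This keeps every edge. So for $R>2\epsilon$, the worst case for Problem 1 of [14] lies between $W$ and $(R-2\epsilon)/2$. A window of width $\epsilon$ places the worst case for Problem 2 between $W^{\rm dec}$ and $(R-\epsilon)/2$. On a fixed scale, the gap between the two problems therefore still tends to $\epsilon/2$.

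## 5 Numerical illustration

Table 2 evaluates the formulas for a five-star scale ($R=4$) with $\epsilon=1$. The experiments in [14] include $k=20$ and $k=60$.

| $k$ | $W^{\rm dec}$ | group size $s$ | upper bound $\Phi(s)/s$ on $W$ | lower bound on $W$ (Theorem 3) |
|---|---|---|---|---|
| 10 | 1.131 | 509 | 0.982 | 0.555 |
| 20 | 1.236 | 2269 | 0.992 | 0.789 |
| 60 | 1.346 | 21871 | 0.997 | 0.932 |

**Table 2** Worst-case distortion in stars per rating, to three decimals.

We have not computed $k_0$, so we do not claim that these upper bounds are exact. They already show that cliques increase the worst-case distortion by at least 24% at $k=20$. With $\epsilon=2$ and $k=20$ the contrast is greater: $W=0$, while $W^{\rm dec}\approx0.824$.

## 6 Conclusion and future work

For complete rating tables and large $k$, we have determined the worst-case distortion of (k, ε)-anonymity. It is attained either by cliques or by large groups around shared hubs. On a fixed scale the hubs win, but Theorem 4 shows that the protection of the hardest tables then rests on an $O(1/k)$ fraction of the records. The decomposability condition of [14] rules out such releases, so its extra distortion buys robustness as well as algorithmic convenience.

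Three problems remain. Firstly, the formula of Theorem 5 is unproved for $3\le k<k_0$, and we conjecture that it holds there too. Secondly, when the original edges must be kept, we know the worst case only within the intervals of Section 4.6. Finally, sparse tables call for a formula that depends on the number of issues rated by each participant.
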